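# The Limits of Efficiency for Clique-Guarded Queries with Negation and Recursion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clique-guarded negation fixpoint logic (CGNFP) subsumes unions of conjunctive queries, the sentences of guarded and clique-guarded fixpoint logic, and Boolean ontology-mediated queries based on frontier-guarded TGDs. We determine which Boolean queries of this logic can be evaluated efficiently over schemas of bounded arity. Our first result is unconditional. If $k\ge1$ and $k+1$ is at least the arity, then a sentence can be expressed with $k+1$ variables in infinitary counting logic iff it is equivalent to a CGNFP sentence of treewidth at most $k$, and this is decidable. Our second result assumes that the clique problem has no randomized fixed-parameter algorithm. A recursively enumerable class of sentences is then fixed-parameter tractable iff the number of variables needed is bounded. Both results also hold under integrity constraints from the same logic, provided that their heads have small treewidth: at most $k$ in the first result, and bounded in the second.

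## 1 Introduction

Guardedness is a standard way of keeping reasoning with tuple-generating dependencies (TGDs), negation and recursion decidable. It asks that the variables passed from one part of a formula to another be held together by the data. In the strict version, they occur in a single atom. In the liberal version, they only form a clique, that is, every two of them share an atom. The liberal version leads to the logic CGNFP of Bárány, ten Cate and Segoufin [4]. It allows arbitrary joins and unions, and it allows negation and fixpoints on cliques.

**Open and Closed Worlds.** This logic covers both uses of TGDs in querying. In the open world, a set of TGDs is an ontology, and forms an ontology-mediated query (OMQ) together with a union of conjunctive queries (UCQ). Boolean OMQs based on frontier-guarded TGDs can be rewritten into CGNFP [3]. In the closed world, TGDs are constraints that the database is promised to satisfy. Every frontier-guarded TGD is itself expressible in CGNFP.

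**The Limits of Efficiency.** Assume bounded arity and $\mathrm{FPT}\ne\mathrm{W}[1]$. Grohe [18] showed that a recursively enumerable class of conjunctive queries is fixed-parameter tractable iff it has bounded treewidth up to equivalence. Chen [11] extended this to existential positive queries. Barceló, Dalmau, Feier, Lutz and Pieris [5] proved analogues for guarded OMQs, for UCQs under guarded TGDs, and for UCQs under frontier-guarded TGDs with boundedly many head atoms. They asked for a characterization of frontier-guarded OMQs. Feier [15] removed the arity bound for guarded OMQs, assuming the Exponential Time Hypothesis.

All these queries are preserved under homomorphisms. Chen [12] also classified first-order classes with negation, but only classes that are closed under replacing relation symbols. That closure excludes the interactions between atoms that make a query simpler than it looks.

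A related question is how many variables a query needs. For existential positive queries, Bova and Chen showed that this number is computable [7], and that full first-order logic cannot lower it [8]. Once universal quantifiers are added, the problem is undecidable [7].

**Our Results.** We answer both questions for Boolean CGNFP queries over schemas of arity at most $r$, where $r\ge2$.

1. For $k\ge r-1$, a sentence is expressible with $k+1$ variables in infinitary counting logic iff it is equivalent to an explicit approximation of treewidth at most $k$. This is decidable (Theorem 5.1).
2. A recursively enumerable class of sentences is fixed-parameter tractable iff it has bounded treewidth up to equivalence, unless the clique problem has a randomized fixed-parameter algorithm (Theorem 5.3).

Both results allow constraints with arbitrary bodies. The heads must have treewidth at most $k$ in (1), and bounded treewidth in (2). As a special case, (2) answers the question of [5] for Boolean OMQs, under the randomized assumption.

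The main difficulty comes from the clique guards. A reduction in Grohe's style hides one complete copy of a database among many partial copies. A monotone query is not disturbed by the partial copies, but a query with negation can see them. When guards are small, one can arrange that in a yes-instance *every* guarded tuple extends to a complete copy. For large cliques this is impossible. A greedy algorithm distinguishes a graph in which every clique extends to an $m$-clique from a graph with no $m$-clique.

We therefore introduce a third kind of graph, midway between these two, and show that it is hard to distinguish from *each* of them (Lemma 7.3). A query that separates the two extremes must separate the middle from one of them.

## 2 Preliminaries

**Databases.** A *database* $D$ is a finite relational structure. Throughout, $r\ge2$ bounds the arity of the schema. The *Gaifman graph* $G^D$ joins two distinct elements if they occur in a common fact. Equivalence of sentences always refers to databases.

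**Graphs and Treewidth.** Graphs are finite and simple. The empty set is a clique, and a tuple is a clique if its set of entries is one. Graph homomorphisms are injective on cliques. A *weak homomorphism* maps adjacent vertices to equal or adjacent vertices. It is a sequence of edge contractions followed by a homomorphism.

We use the following standard facts. Every clique lies in a bag of every tree decomposition. Taking subgraphs and contracting edges do not increase treewidth. Gluing two graphs of treewidth at most $k$ along a clique gives treewidth at most $k$. There is a computable function $\gamma$ such that every graph of treewidth above $\gamma(t)$ has the $t\times t$ grid as a minor [24].

A graph $P$ is *prime* if $P-\lambda$ is connected or empty for every clique $\lambda$. A *$P$-coloured graph* is a graph $J$ with a homomorphism to $P$. A *solution* of $J$ is a homomorphism $s:P\to J$ such that each $s(v)$ has colour $v$.

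**Logics with Few Variables.** We write $\mathrm{FO}^\ell$, $L^\ell_{\infty\omega}$ and $C^\ell_{\infty\omega}$ for first-order logic, infinitary logic and infinitary counting logic with $\ell$ variables. Two databases agree on $C^\ell_{\infty\omega}$ iff Duplicator wins the bijective $\ell$-pebble game [19]. In each round, Spoiler lifts a pair of pebbles, Duplicator chooses a bijection, and Spoiler puts the pair on an element and its image. Duplicator has to maintain a partial isomorphism.

**Parameterized Complexity.** An fpt algorithm runs in time $f(t)\,n^{O(1)}$, where $t$ is the parameter and $f$ is computable. We use the bound $(\log n)^c\le f(c)\,n$. The problem p-Clique asks whether a graph has a $t$-clique. The promise problem p-UniqueClique asks the same for a graph that is partitioned into $t$ nonempty independent sets and has at most one $t$-clique. The next lemma is a known form of isolation [26, 14]. A proof is in Appendix A.

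**Lemma 2.1.** *If p-UniqueClique has an fpt algorithm, then p-Clique has a randomized fpt algorithm with one-sided error.*

## 3 Clique Guards in Querying

### 3.1 The Query Language

Let $\mathsf{cl}(\bar x)$ state that $\bar x$ is a clique of the Gaifman graph. It is a conjunction, over all pairs of variables, of existential positive formulas with at most $r$ variables. We use CGNFP in the following normal form, which is a fragment of least fixpoint logic:

$$\varphi::=R(\bar x)\mid x=y\mid Z(\bar x)\mid\neg\varphi\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid[\mathrm{lfp}_{Z,\bar z}\,\varphi](\bar x)\mid\exists\bar y\bigwedge_i\big(\mathsf{cl}(\bar x_i)\wedge\varphi_i\big).$$

In a fixpoint, $Z$ occurs positively and the free first-order variables of the body are among $\bar z$. A formula of the last kind is a *block*. In a block, the free variables of $\varphi_i$ are among $\bar x_i$, and every variable of $\bar y$ occurs in some $\bar x_i$.

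When a sentence is evaluated, its subformulas and fixpoint variables are consulted only at cliques. Sentences of this form and those of [4] can be effectively translated into each other. In one direction, add the guard $\mathsf{cl}$ to all negations and fixpoints. In the other, distribute $\wedge$ and $\exists$ over $\vee$ between consecutive negations and fixpoints.

The *graph* $H_\beta$ of a block $\beta$ has the variables of the $\bar x_i$ as vertices. Each $\bar x_i$ is made a clique, and so is the set of free variables of $\beta$. A *match* of $\beta$ at a clique $\bar c$ is an assignment that extends $\bar c$ and satisfies all conjuncts. It is a weak homomorphism $H_\beta\to G^D$.

Guards can be arbitrarily large even when $r=2$. If a complete binary relation is added to the database, then every tuple is a clique. Evaluating CGNFP is therefore at least as hard as evaluating first-order logic.

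### 3.2 Ontologies and Integrity Constraints

A Boolean OMQ given by frontier-guarded TGDs and a UCQ is effectively equivalent to a Datalog program in which the head variables of each rule occur together in an extensional body atom [3]. It is thus equivalent to a negation-free sentence of our language.

Extending the notion of [5], a *constraint-query specification* (CQS) is a pair $(\Sigma,\varphi)$ of CGNFP sentences. The *head width* of $\Sigma$ is the largest treewidth of $H_\beta$ over the blocks $\beta$ that occur in $\Sigma$ under an even number of negations. For example, a frontier-guarded TGD is written as

$$\neg\exists\bar x\bar y\,\big(\mathit{body}(\bar x,\bar y)\wedge\mathsf{cl}(\bar x)\wedge\neg\exists\bar z\,\mathit{head}(\bar x,\bar z)\big).$$

If it has $j$ head atoms, its head width is less than $rj$, whatever its body is. Disjunctive heads, denial constraints and clique-guarded frontiers are written in the same way.

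For a class $\mathbb O$ of CQSs, we study the following problem.

> **p-Evaluation($\mathbb O$)**
> *Input:* $(\Sigma,\varphi)\in\mathbb O$ and a database $D$ that satisfies $\Sigma$.
> *Parameter:* $\|\Sigma\|+\|\varphi\|$.
> *Question:* Does $D$ satisfy $\varphi$?

Plain query evaluation and OMQ evaluation are the case where $\Sigma$ is true.

## 4 Semantic Tree-Likeness

The *treewidth* of a sentence is the largest treewidth of the graph of one of its blocks. The following is proved in Appendix B.

**Proposition 4.1.** *Let $k\ge r-1$, and let $\varphi$ be a sentence of treewidth at most $k$.*

1. *$D\models\varphi$ can be decided in time $f(\|\varphi\|)\,\|D\|^{O(k)}$, for a computable $f$.*
2. *$\varphi$ is equivalent to a sentence of $L^{k+1}_{\infty\omega}$, and to one of $\mathrm{FO}^{k+1}$ if it has no fixpoints.*

We write $\varphi\equiv_\Sigma\psi$ if the two sentences agree on all databases that satisfy $\Sigma$. A CQS $(\Sigma,\varphi)$ has *semantic treewidth at most $k$* if $\varphi\equiv_\Sigma\psi$ for some CGNFP sentence $\psi$ of treewidth at most $k$.

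**Example 4.2.** Consider the sentence "there is an $\ell$-clique, or a maximal clique with between $2$ and $\ell-1$ elements". Its treewidth grows with $\ell$, and so does the semantic treewidth of its first disjunct. Yet the whole sentence only says that the Gaifman graph has an edge.

**Approximations.** Let $\mathcal C$ be a decidable class of graphs that is closed under induced subgraphs. We define $\varphi^{\mathcal C}$ from the inside out. Replace each block $\beta$ by the disjunction of the formulas $\beta_s$, over all surjective weak homomorphisms $s:H_\beta\to Q$ with $Q\in\mathcal C$. The formula $\beta_s$ is obtained as follows:

- merge the variables with the same image under $s$, into a free one if possible;
- add the conjunct $\mathsf{cl}(x,y)\wedge x\ne y$ for every edge $xy$ of $Q$;
- conjoin, outside the block, the equalities between merged free variables.

The disjunction retains exactly those matches that have the form $g\circ s$ for a homomorphism $g:Q\to G^D$.

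The block in $\beta_s$ has graph $Q$, and merging can only contract edges of inner blocks. So if all graphs in $\mathcal C$ have treewidth at most $k$, then so does $\varphi^{\mathcal C}$. We write $\varphi^k$ when $\mathcal C$ consists of all graphs of treewidth at most $k$. In this case the inequalities can be omitted, since $\mathcal C$ is closed under contraction.

## 5 Our Results in a Nutshell

**Theorem 5.1 (Main Result I).** *Let $k\ge r-1$, and let $(\Sigma,\varphi)$ be a CQS of arity at most $r$ and head width at most $k$. The following are equivalent:*

1. *$\varphi\equiv_\Sigma\varphi^k$.*
2. *$(\Sigma,\varphi)$ has semantic treewidth at most $k$.*
3. *$\varphi\equiv_\Sigma\psi$ for some $\psi\in L^{k+1}_{\infty\omega}$.*
4. *$\varphi\equiv_\Sigma\psi$ for some $\psi\in C^{k+1}_{\infty\omega}$.*

*If $\varphi$ has no fixpoints, then $\mathrm{FO}^{k+1}$ can be used in (3). It is decidable whether these conditions hold.*

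The implications (1)⇒(2)⇒(3)⇒(4), and the claim about $\mathrm{FO}^{k+1}$, follow from Section 4. Condition (1) is decidable because finite satisfiability of CGNFP is decidable [4]. What remains is (4)⇒(1). For OMQs, the theorem says that negation and counting never save a variable over Datalog.

**Corollary 5.2.** *Consider a Boolean OMQ given by frontier-guarded TGDs and a UCQ, with a data schema of arity at most $r$. For $\ell\ge r$, it is definable in $C^\ell_{\infty\omega}$ iff it has a Datalog rewriting with at most $\ell$ variables per rule. This is decidable.*

*Proof.* Such programs are definable in $L^\ell_{\infty\omega}$ [22]. Conversely, let $\varphi$ be a negation-free sentence for the OMQ. By Theorem 5.1 it is equivalent to $\varphi^{\ell-1}$, which we write without inequalities. Decompose its blocks as in Appendix B. Introduce a predicate for each subformula and each way of filling its free variables with at most $\ell$ variables. Each connective, quantifier and least fixpoint then becomes a set of rules with at most $\ell$ variables. ∎

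**Theorem 5.3 (Main Result II).** *Fix $r$ and $h$. Let $\mathbb O$ be a recursively enumerable class of CQSs of arity at most $r$ and head width at most $h$. Assume that p-Clique has no randomized fpt algorithm. The following are equivalent:*

1. *p-Evaluation($\mathbb O$) is in FPT.*
2. *$\mathbb O$ has bounded semantic treewidth.*
3. *There is an $\ell$ such that, for every $(\Sigma,\varphi)\in\mathbb O$, we have $\varphi\equiv_\Sigma\psi$ for some $\psi\in C^\ell_{\infty\omega}$.*

The bounds in (2) and (3) can be raised above $r$ and $h$, so these conditions are equivalent by Theorem 5.1. If they hold, we evaluate $\varphi^k$ for a fixed $k$ using Proposition 4.1, which gives (1). The implication (1)⇒(2) follows from Lemma 2.1 and our main technical result.

**Theorem 5.4.** *Let $\mathbb O$ be a recursively enumerable class of CQSs of bounded arity, bounded head width and unbounded semantic treewidth. Then p-UniqueClique reduces to p-Evaluation($\mathbb O$) by a deterministic fpt Turing reduction that asks one query.*

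**The Rest of the Paper.** Section 6 turns a database into a locally tree-like one in finitely many steps, and completes the proof of Theorem 5.1. Section 7 shows that each of these steps is hard to detect, and proves Theorem 5.4.

## 6 Removing One Obstruction at a Time

Fix a CQS $(\Sigma,\varphi)$ of head width at most $h$. Fix also $w\ge r$ such that the graph of every block of $\Sigma$ and $\varphi$ has at most $w$ vertices.

### 6.1 Covers and Products

**Covers.** A *pattern* over a graph $G$ is a homomorphism $g:Q\to G$, where $Q$ has at most $w$ vertices. It is a *$\mathcal C$-pattern* if $Q\in\mathcal C$.

Let $\pi:G'\to G$ be a homomorphism. The pattern $g$ *lifts* along $\pi$ if, for all cliques $\rho$ of $Q$ and $\sigma$ of $G'$ with $\pi(\sigma)=g(\rho)$, there is a homomorphism $g':Q\to G'$ with $\pi g'=g$ and $g'(\rho)=\sigma$. Lifting composes: if $g$ lifts along $\pi$, and all its lifts lift along $\pi'$, then $g$ lifts along $\pi\pi'$.

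A *cover* of a database $A$ is a database $D$ with a homomorphism $\pi:G^D\to G^A$ such that, for every clique $\bar c$ of $G^D$, we have $R(\bar c)\in D$ iff $R(\pi\bar c)\in A$. Let $\mathcal F$ be a family of patterns over $G^A$. The cover is an *$\mathcal F$-cover* if

- (C1) the restriction of $\pi$ to any induced subgraph with at most $w$ vertices has the form $g\circ f$, with $g\in\mathcal F$ and $f$ a homomorphism; and
- (C2) every pattern of $\mathcal F$ lifts along $\pi$.

We write $A\models_{\mathcal F}\varphi$ for the semantics in which blocks may only use matches $g\circ s$, with $g\in\mathcal F$ and $s$ a weak homomorphism. If $\mathcal F$ consists of the $\mathcal C$-patterns, this means $A\models\varphi^{\mathcal C}$, and we speak of a $\mathcal C$-cover. The next lemma is proved by induction on formulas in Appendix C.

**Lemma 6.1.** *Let $D$ be a cover of $A$.*

1. *If it is an $\mathcal F$-cover, then $D\models\varphi$ iff $A\models_{\mathcal F}\varphi$.*
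2. *If all patterns of treewidth at most $h$ lift and $A\models\Sigma$, then $D\models\Sigma$.*

From now on, $\mathcal C$ is a decidable class that is closed under induced subgraphs and contains all graphs of treewidth at most $\max(r-1,h)$. An *obstruction* is a graph outside $\mathcal C$, with at most $w$ vertices, all of whose proper induced subgraphs are in $\mathcal C$.

**Products.** Let $D$ be a cover of $B$ via $\pi$. Let $P$ be an obstruction that is an induced subgraph of $G^B$, and let $J$ be a $P$-coloured graph. The vertices of the graph $G^D\otimes J$ are

- the elements $d$ of $D$ with $\pi(d)\notin P$, and
- the pairs $(d,j)$ such that $j\in J$ has colour $\pi(d)$.

Two vertices are adjacent if their $D$-components are adjacent and, when both are pairs, their $J$-components are adjacent too. The database $D\otimes J$ has these vertices as elements. It contains $R(\bar c)$ if $\bar c$ is a clique of this graph that projects to an $R$-fact of $D$. Since $P$ is induced, $D\otimes P$ is isomorphic to $D$.

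A colour-preserving homomorphism $J\to U$ induces a homomorphism $G^D\otimes J\to G^D\otimes U$. Given a pattern $g$ over $G^D\otimes U$, restrict it to the vertices that are mapped to pairs and take second components. This gives a pattern $g_U$ over $U$. Pairing a lift of $g_U$ with the $D$-components of $g$ shows:

$$\text{if } g_U \text{ lifts along } J\to U, \text{ then } g \text{ lifts along } G^D\otimes J\to G^D\otimes U.\tag{†}$$

Call $J$ *neutral* if all $\mathcal C$-patterns over $P$ lift along $J\to P$.

**Lemma 6.2.** *If $J$ is neutral, then $D\otimes J$ has Gaifman graph $G^D\otimes J$. It is a cover of $D$ along which all $\mathcal C$-patterns lift, and it satisfies $\Sigma$ if $D$ does.*

*Proof.* By (†) with $U=P$, all $\mathcal C$-patterns lift along $G^D\otimes J\to G^D$. An edge of $G^D\otimes J$ projects into a fact of $D$. The clique of that fact is a $\mathcal C$-pattern, so it lifts through the edge. Hence the edge lies in a fact of $D\otimes J$. The other claims follow from the definition and Lemma 6.1(2). ∎

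**Gadgets.** Let $U$ be a $P$-coloured graph such that all patterns lift along $U\to P$. Let $\mathcal S$ be a set of solutions of $U$. A pattern $g:Q\to U$ makes $Q$ a $P$-coloured graph. We call $g$ *allowed* if it maps every solution of $Q$ into $\mathcal S$.

A *$(U,\mathcal S)$-gadget* is a $P$-coloured graph $J$ with a colour-preserving homomorphism to $U$ that maps every solution of $J$ into $\mathcal S$, and along which every allowed pattern lifts.

**Lemma 6.3.** *Every $(U,\mathcal S)$-gadget $J$ is neutral, and the truth value of $\varphi$ in $D\otimes J$ is the same for all $(U,\mathcal S)$-gadgets.*

*Proof.* A solution of a $P$-coloured graph is an induced copy of $P$, so a $\mathcal C$-pattern has no solution. It lifts to $U$, where it is allowed, and from there to $J$. Thus $J$ is neutral.

By Lemma 6.2, applied to $J$ and $U$, the database $D\otimes J$ is a cover of $D\otimes U$. Let $\mathcal F$ consist of the patterns $g$ for which $g_U$ is allowed. Condition (C1) holds because solutions of $J$ map into $\mathcal S$, and (C2) holds by (†). As $\mathcal F$ does not depend on $J$, Lemma 6.1(1) gives the claim. ∎

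An *on-gadget* is a $(P,\{\mathrm{id}\})$-gadget, and an *off-gadget* is a $(P,\emptyset)$-gadget. Since $P$ itself is an on-gadget, multiplying by an on-gadget does not change the truth value of $\varphi$.

If every clique of $J$ lies in a solution, then $J$ is an on-gadget: to lift $g$ at a clique, compose $g$ with a solution through that clique. Such graphs are a form of minimal constraint networks [16].

### 6.2 A Crucial Lemma

Finite covers that remove cliques go back to Hodkinson and Otto [20]. The counting of vertices and edges below follows Hubička, Konečný and Nešetřil [21].

**Lemma 6.4.** *For each obstruction $P$, let $N_P$ be a neutral $P$-coloured graph without solutions. From a database $A$ and these graphs, one can compute a sequence $A=D_0,\dots,D_q$ such that each $D_{i+1}$ has the form $D_i\otimes N_P$, and*

$$D_q\models\varphi\iff A\models\varphi^{\mathcal C}.$$

*If $A$ satisfies $\Sigma$, then so do all $D_i$.*

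*Proof.* A *round* starts from a database $B$. It goes through all induced subgraphs $P$ of $G^B$ that are obstructions, and multiplies the current cover of $B$ by $N_P$. We perform $w^3$ rounds, starting from $A$. By Lemma 6.2, $\Sigma$ is preserved and all $\mathcal C$-patterns lift along $D_q\to A$. By Lemma 6.1(1), it remains to verify (C1).

Take a nonempty set of at most $w$ elements of $D_q$. Let $H_i$ be the graph induced by its image in the database obtained after $i$ rounds. The projection $H_{i+1}\to H_i$ is surjective on vertices. Unless it is an isomorphism, $H_i$ has fewer vertices than $H_{i+1}$, or equally many vertices and more edges. The pair formed by these two numbers takes at most $w^3$ values. Hence one of the projections $H_{i+1}\to H_i$ is an isomorphism.

Suppose that $H_i\notin\mathcal C$. Then $H_i$ contains an induced obstruction $P$, which was treated in round $i+1$. The $N_P$-components of its copy in $H_{i+1}$ form a solution of $N_P$, which is impossible. So $H_i\in\mathcal C$, and the projection to $A$ factors through $H_i$. ∎

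### 6.3 Proof of Theorem 5.1

Assume (4), and let $\mathcal C$ be the class of graphs of treewidth at most $k$. Every obstruction $P$ is prime, since otherwise it would arise by gluing two members of $\mathcal C$ along a clique.

We use the graphs of Cai, Fürer and Immerman [9]. Fix a vertex $v_0$ of $P$. The vertices of colour $v$ in $J^0$ are the assignments of bits to the edges at $v$ that have even sum. The graph $J^1$ is defined in the same way, except that the sum is odd at $v_0$. Vertices of adjacent colours $u,v$ are adjacent if they agree on the edge $uv$.

*$J^1$ has no solution.* Adding up the parity conditions of a solution would count every edge twice and yet give an odd total.

*$J^0$ is an on-gadget.* A clique with colour set $\lambda$ assigns bits to all edges that meet $\lambda$. If $\lambda=V(P)$, it is a solution. Otherwise $P-\lambda$ is connected, and an even number of the edges leaving $\lambda$ carry a $1$. In a connected graph, every even set of vertices is the set of odd-degree vertices of some edge set. So the assignment extends to a solution.

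*Duplicator wins the bijective $(k+1)$-pebble game on the coloured graphs $J^0$ and $J^1$.* We recall the standard argument [13]. As $P$ has treewidth above $k$, a robber can evade $k+1$ cops on $P$ [25]. Place the cops on the pebbled colours. Duplicator maintains the edge set $E$, taken modulo $2$, of the robber's walk from $v_0$. Flipping the bits on $E$ is an isomorphism outside the robber's colour.

When a pebble is lifted, Duplicator determines, for each colour $v$, the path that the robber would take if the free cop moved to $v$. On colour $v$, she uses the flip given by $E$ plus this path. The path avoids the other pebbled colours and does not end at $v$, so the invariant is kept.

*$J^1$ is neutral.* Take a pattern of treewidth at most $k$ and one of its cliques $\rho$. The lifting condition for $\rho$ is an $\mathrm{FO}^{k+1}$ sentence about coloured graphs, because $\rho$ lies in a bag. It holds in $J^0$, and hence in $J^1$.

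Now let $A\models\Sigma$, and apply Lemma 6.4 with $N_P=J^1$. At each step, $D_i$ and $D_i\otimes J^0$ agree on $\varphi$, since $J^0$ is an on-gadget. Duplicator wins on $D_i\otimes J^0$ and $D_i\otimes J^1$ by fixing the first components and following her strategy on the second. Both databases satisfy $\Sigma$, so by (4) they agree on $\varphi$. Therefore $A\models\varphi$ iff $D_q\models\varphi$ iff $A\models\varphi^k$. ∎

## 7 The Lower Bound

In this section, $I$ is an instance of p-UniqueClique with $n$ vertices and parts $V_1,\dots,V_t$, where $t\ge2$. We build gadgets whose kind depends on whether $I$ has a $t$-clique. "Fpt time" means time $f(t,w,P)\,n^{O(1)}$.

### 7.1 Building Gadgets

Let $G$ be a $P$-coloured graph. A *template* is a triple $T=(Q,\rho,L)$. Here $Q$ is a $P$-coloured graph of any size, and $\rho$ is a clique of $Q$, called the *root*. For each vertex $y$ of $Q$, the *list* $L(y)$ is a set of vertices of $G$ that have the colour of $y$. The next lemma attaches every template at every suitable clique, without creating solutions that do not come from a template.

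**Lemma 7.1.** *Let $P$ be prime with at least two vertices, and let $\mathcal T$ be a set of templates. In time $f(P)(\|G\|+\|\mathcal T\|)^{O(1)}$ one can compute a $P$-coloured graph $J$ and a colour-preserving homomorphism $p:J\to G$ such that:*

1. *Let $(Q,\rho,L)\in\mathcal T$, let $g:Q\to G$ be a homomorphism with $g(y)\in L(y)$ for all $y$, and let $\sigma$ be a clique of $J$ with $p(\sigma)=g(\rho)$. Then there is a homomorphism $g':Q\to J$ with $pg'=g$ and $g'(\rho)=\sigma$.*
2. *For every solution $s$ of $J$, there are $(Q,\rho,L)\in\mathcal T$ and a solution $e$ of $Q$ such that $p(s(v))\in L(e(v))$ for all $v$.*

*Proof.* By [2, Theorem 4.4], there is a finite digraph that has no directed cycle of length at most $|P|$, and in which every set of at most $|P|$ nodes has a common in-neighbour. We find one by exhaustive search. We call its nodes *ages* and write $a\rhd a'$ for an arc.

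The vertices of $J$ are the tuples $(a,T,y,u)$, where $a$ is an age, $T=(Q,\rho,L)\in\mathcal T$, $y\in Q-\rho$ and $u\in L(y)$. The map $p$ returns $u$. The vertices $(a,T,y,u)$ and $(a',T',y',u')$ are adjacent if $uu'$ is an edge of $G$ and, possibly after swapping them, one of the following holds:

- (i) $a=a'$, $T=T'$, and $yy'$ is an edge of $Q$;
- (ii) $a\rhd a'$, and $y$ has a neighbour $z\in\rho$ with $u'\in L(z)$.

For (1), let $a$ be a common in-neighbour of the ages in $\sigma$. Map $\rho$ to $\sigma$, and map every other vertex $y$ to $(a,T,y,g(y))$.

For (2), write $s(v)=(a_v,T_v,y_v,u_v)$. The ages $a_v$ span an acyclic digraph, so one of them, $a$, has no in-neighbour among them. Let $W$ be a component of the subgraph of $P$ induced by $\{v: a_v=a\}$. Let $N$ be the set of neighbours of $W$ outside $W$.

Edges inside $W$ are of kind (i), so all of $W$ uses one template $(Q,\rho,L)$. An edge from $v\in W$ to $v'\in N$ is of kind (ii), with $a\rhd a_{v'}$. Hence $\rho$ has a vertex $z_{v'}$ of colour $v'$ that is adjacent to $y_v$ and has $u_{v'}$ in its list. This vertex is unique, because $\rho$ is a clique.

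It follows that $N$ is a clique of $P$. Since $P$ is prime and $W$ is a component of $P-N$, we get $W\cup N=V(P)$. Define $e(v)=y_v$ on $W$ and $e(v')=z_{v'}$ on $N$. This is the required solution. ∎

Now take $G=P$, with the one-element lists given by the colours. Let $\mathcal T_0$ consist of all $P$-coloured graphs that have at most $w$ vertices and no solution, with all choices of root. Then Lemma 7.1 yields an off-gadget. In particular, off-gadgets exist and are computable for every prime obstruction.

### 7.2 Obstructions Without Large Cliques

**Lemma 7.2.** *Let $P$ be prime, and suppose that $P-\lambda$ has treewidth above $\gamma(t)$ for every clique $\lambda$. From $I$ one can compute, in fpt time, a graph $J$ that is an on-gadget if $I$ has a $t$-clique, and an off-gadget otherwise.*

*Proof.* For each clique $\lambda$, we build a $(P-\lambda)$-coloured graph $I_\lambda$ in the manner of [18]. Let $B_{ij}$ be the branch sets of a $t\times t$ grid minor of $P-\lambda$. The vertices of a colour in $B_{ij}$ are the pairs $(x,y)\in V_i\times V_j$ such that $x=y$ if $i=j$, and $xy$ is an edge of $I$ otherwise. Every other colour has one vertex.

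Vertices of adjacent colours are adjacent, unless their colours lie in the same row and their first entries differ, or their colours lie in the same column and their second entries differ. The rows and columns of the minor are connected. Hence $I_\lambda$ has a solution iff $I$ has a $t$-clique.

Let $Q_\lambda$ consist of $I_\lambda$ and a root that is a copy of $\lambda$. Join each root vertex to all vertices of adjacent colours. Apply Lemma 7.1, with $G=P$, to $\mathcal T_0$ together with all $Q_\lambda$.

If $I$ has no $t$-clique, then no template has a solution, and $J$ is an off-gadget. Otherwise, every $Q_\lambda$ has a solution, which contains its root. By Lemma 7.1(1), every clique of $J$ lies in a solution, so $J$ is an on-gadget. ∎

### 7.3 Large Cliques

Let $P$ now be the complete graph on $[t]\times[t]$. Here a greedy search for a solution distinguishes on-gadgets from off-gadgets, so we need a third kind.

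A *row* is a set $\{i\}\times[t]$, and a *transversal* consists of one colour from each row. Let $U$ have the two vertices $(v,0)$ and $(v,1)$ of each colour $v$, with all edges between different colours. Let $\mathcal S$ consist of the solutions of $U$ in which some row carries only $1$s. This is the tribes function of Ben-Or and Linial [6]. A *mid-gadget* is a $(U,\mathcal S)$-gadget.

Membership in $\mathcal S$ requires a row of $t$ ones, and non-membership requires a transversal of $t$ zeros. We can therefore hide a $t$-clique either in the ones or in the zeros.

**Lemma 7.3.** *From $I$ one can compute, in fpt time, $P$-coloured graphs $J_0$ and $J_1$ of the following kinds.*

| | $I$ has no $t$-clique | $I$ has exactly one $t$-clique |
|---|---|---|
| $J_0$ | off-gadget | mid-gadget |
| $J_1$ | on-gadget | mid-gadget |

*Proof.* **Filters.** We use a simple form of colour coding [1]. Give the vertices of $I$ distinct binary codes of length $\nu=\lceil\log n\rceil$. A *filter* is a set of vertices in which membership depends on at most $t^3$ positions of the code. The empty set is a filter, and there are at most $2^{2^{t^3}}(\nu+1)^{t^3}$ filters.

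Given $t$ vertices and at most $t^2$ other vertices, some filter contains the former and none of the latter. To obtain it, choose one distinguishing position for each pair.

**The base graph.** The *role* of a colour $(i,j)$ is $j$ in the construction of $J_0$, and $i$ in the construction of $J_1$. The vertices of colour $v$ in $G$ are the triples $(v,x,F)$. Here the *candidate* $x$ belongs to the part of $I$ indexed by the role of $v$, and $F$ is a filter.

Two vertices $(v,x,F)$ and $(v',x',F')$ are *linked* if $x\in F'$ and $x'\in F$. Vertices of different colours are adjacent, unless they are linked, have different roles, and have candidates that are not adjacent in $I$.

If $I$ has a $t$-clique $\Gamma$, call $(v,x,F)$ *good* when $x\in\Gamma$ and $\Gamma\setminus\{x\}\subseteq F$. If $I$ has none, no vertex is good. We claim:

$$\text{in a clique of } G,\ t \text{ vertices with distinct roles are pairwise linked iff all are good.}\tag{∗}$$

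Indeed, if they are pairwise linked, their candidates form a $t$-clique. By uniqueness this clique is $\Gamma$, and the links show that each filter contains the other candidates. The converse is immediate.

**Accepted solutions.** For $J_0$, a solution of $G$ is *accepted* if some row is pairwise linked. For $J_1$, it is accepted if no transversal is pairwise linked.

Define a colour-preserving homomorphism $b:G\to U$ as follows. For $J_0$, good vertices get the bit $1$ and the others get $0$. For $J_1$, good vertices get $0$ and the others get $1$.

By (∗), a solution is accepted iff $b$ maps it into $\mathcal S$. For $J_1$, this uses the fact that no transversal consists of good vertices iff some row has no good vertex.

**The templates.** Choose a $P$-coloured graph $Q$ with at most $w$ vertices, a root, a filter $F_y$ for each vertex $y$ of $Q$, and a binary relation $M$ on the vertices of $Q$. For $y$ of colour $v$, set

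$$L(y)=\{(v,x,F_y)\in G:\ \text{for all } z\in Q,\ x\in F_z\iff(y,z)\in M\}.$$

A member of $L(y)$ and a member of $L(z)$ are linked iff both $(y,z)$ and $(z,y)$ are in $M$. Keep the template if every solution of $Q$ is accepted with respect to the links prescribed by $M$.

There are at most $f(t,w)(\nu+1)^{t^3w}$ templates, so Lemma 7.1 produces a graph $J$ in fpt time. This is $J_0$ or $J_1$, respectively. It has two properties:

- (a) Every solution of $J$ projects to an accepted solution of $G$. This is Lemma 7.1(2).
- (b) A pattern $g:Q\to G$ that maps every solution of $Q$ to an accepted one lifts along $J\to G$. To see this, read off the filters and $M$ from $g$, and apply Lemma 7.1(1).

**The case without a clique.** A vertex $(v,x,\emptyset)$ is adjacent to all vertices of other colours. Using such vertices outside the given clique, every pattern lifts along $G\to P$. By (∗), no solution is accepted for $J_0$, and every solution is accepted for $J_1$. By (a) and (b), $J_0$ is an off-gadget and $J_1$ is an on-gadget.

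**The case with a clique $\Gamma$.** We first show that every pattern $g:Q\to U$ lifts along $b$. Let $\rho$ and $\sigma$ be cliques with $b(\sigma)=g(\rho)$. Choose a filter $F\supseteq\Gamma$ that avoids all candidates in $\sigma$ that lie outside $\Gamma$. For a colour $v$, let $x_v$ be the member of $\Gamma$ in the part indexed by the role of $v$.

Map $\rho$ to $\sigma$. Map every other vertex of colour $v$ either to the good vertex $(v,x_v,F)$ or to the vertex $(v,x_v,\emptyset)$, which is not good, according to its bit under $g$.

Consider one of these new vertices and an image vertex of another colour. If the candidate of the latter lies in $\Gamma$, then the two have equal roles or adjacent candidates. If not, the two are not linked. In both cases they are adjacent, so we have a lift.

If $g$ is allowed, then its lift maps all solutions to accepted ones, and by (b) it lifts further to $J$. By (a), every solution of $J$ maps into $\mathcal S$. Hence both $J_0$ and $J_1$ are mid-gadgets. ∎

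### 7.4 The FPT-Reduction

We now prove Theorem 5.4. Let $r$ and $h$ bound the arity and the head width in $\mathbb O$. By adding parts that consist of one universal vertex, we may assume that $m=t^2$ exceeds $\max(r,h+1)$.

Let $k=\gamma(t)+m$. Let $\mathcal C$ be the class of graphs that have treewidth at most $k$ and no $m$-clique. It meets the requirements of Section 6. An obstruction is either $K_m$, or a graph without $m$-cliques that is minimal with treewidth above $k$. Both kinds are prime. The second kind satisfies the hypothesis of Lemma 7.2, since deleting a clique lowers the treewidth by less than $m$.

**Preprocessing.** Enumerate pairs of a CQS $(\Sigma,\varphi)\in\mathbb O$ and a database $A\models\Sigma$, until $\varphi$ and $\varphi^{\mathcal C}$ disagree on $A$. The search ends, because $\varphi^{\mathcal C}$ always has treewidth at most $k$ and $\mathbb O$ has unbounded semantic treewidth.

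Fix $w$ for this CQS, and apply Lemma 6.4 with the off-gadgets of Section 7.1. The truth value of $\varphi$ changes at some step from a database $D$ to $D\otimes N_P$, and $D\models\Sigma$.

By Lemma 6.3, the truth value of $\varphi$ in $D\otimes J$ is a constant $\tau_{\rm on}$ for all on-gadgets $J$, and a constant $\tau_{\rm off}$ for all off-gadgets. By the choice of the step, $\tau_{\rm on}\ne\tau_{\rm off}$. If $P=K_m$, there is likewise a constant $\tau_{\rm mid}$. We compute it by applying Lemma 7.3 to the instance $K_t$. Everything so far depends only on $t$.

**The query.** We construct a gadget $J$ from $I$ as follows.

- If $P\neq K_m$, use Lemma 7.2.
- If $P=K_m$ and $\tau_{\rm mid}\ne\tau_{\rm off}$, use $J_0$ from Lemma 7.3.
- If $P=K_m$ and $\tau_{\rm mid}=\tau_{\rm off}$, then $\tau_{\rm mid}\ne\tau_{\rm on}$, and we use $J_1$.

In each case, $\varphi$ has one known truth value in $D\otimes J$ if $I$ has a $t$-clique, and the opposite value otherwise. The database $D\otimes J$ satisfies $\Sigma$ by Lemmas 6.2 and 6.3. It has at most $\|D\|\cdot|J|^r$ facts and is computed in fpt time, since $r$ is fixed. The parameter of the query depends only on $t$. ∎

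## 8 Conclusions and Future Work

For Boolean CGNFP queries over schemas of bounded arity, semantic treewidth determines the exact number of variables needed, from the arity upwards. Under a randomized hardness assumption, it also determines fixed-parameter tractability. This connection fails if guards are relaxed from adjacency to distance two. The query "some element has $\ell$ distinct successors" is decidable in linear time, but is not definable in $L^{\ell-1}_{\infty\omega}$.

Randomness is used only to obtain the unique clique required by Lemma 7.3. We do not know whether $\mathrm{FPT}\ne\mathrm W[1]$ suffices. We have not treated answer variables, the exact complexity of the decision problem in Theorem 5.1, or unbounded arity, where submodular width [23] is the natural candidate.

Constraints of unbounded head width are also not covered, although [5] handles them for guarded TGDs and UCQs. In general they call for other methods. The constraint "if there is a $k$-clique, then there is a $g(k)$-clique" turns query evaluation into the gap version of the clique problem, for any computable $g$.

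## A Proof of Lemma 2.1

Taking $t$ copies of the vertex set, we may assume that the input has $n$ vertices and is partitioned into $t\ge2$ independent sets $V_1,\dots,V_t$. Let $\nu=\lceil\log n\rceil$. For $i=1,\dots,t$, choose $j$ uniformly from $\{1,\dots,\nu+1\}$. Keep each vertex of $V_i$ with probability $p=2^{-j}$, and delete all edges at the other vertices of $V_i$.

Suppose that $u\ge1$ vertices of $V_i$ lie in $t$-cliques just before step $i$. For one value of $j$ we have $1/4<up\le1/2$. For that value, exactly one of these vertices is kept with probability at least $up(1-up)\ge1/8$.

So a yes-instance ends with exactly one $t$-clique with probability at least $(8(\nu+1))^{-t}$, while a no-instance remains one. Repeat the experiment $(8(\nu+1))^t$ times. Run the assumed algorithm on each outcome, stopping it at its time bound, and accept if some run accepts. ∎

## B Proof of Proposition 4.1

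For each block, take a tree decomposition of width at most $k$, rooted at a bag that contains the free variables. Place each conjunct at a bag that contains its tuple $\bar x_i$, and quantify each variable of $\bar y$ at its topmost bag. Every subformula introduced in this way has at most $k+1$ free variables. The same holds for the subformulas of $\mathsf{cl}$, since $r\le k+1$.

(1) Consider the model-checking game of the resulting fixpoint sentence [17]. It is a parity game whose positions pair a subformula with an assignment to its free variables. The number of priorities is bounded in terms of $\varphi$.

Only quantifiers introduce new values, so every reachable assignment has at most $k+1$ distinct values. Hence there are at most $f(\|\varphi\|)\,\|D\|^{k+1}$ reachable positions. Parity games with $N$ positions and $d$ priorities can be solved in time $f(d)\,N^{O(1)}$ [10].

(2) Without fixpoints, every subformula has at most $k+1$ free variables, and renaming gives an $\mathrm{FO}^{k+1}$ sentence.

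In general, unfold the fixpoints often enough for databases with at most $n$ elements. Unfolding renames or merges free variables of blocks, so the treewidth remains at most $k$. This yields $\psi_n\in\mathrm{FO}^{k+1}$ that agrees with $\varphi$ on those databases. Then $\varphi$ is equivalent to $\bigvee_m\bigwedge_{n\ge m}\psi_n$. ∎

## C Proof of Lemma 6.1

(1) We show that $D\models\psi(\bar c)$ iff $A\models_{\mathcal F}\psi(\pi\bar c)$, for all subformulas $\psi$ and cliques $\bar c$. Here we assume that, on cliques, each free fixpoint variable is interpreted in $D$ by the preimage of its value in $A$.

For atoms, this holds by the definition of a cover and the injectivity of $\pi$ on cliques. The Boolean cases are immediate. For a fixpoint, the induction hypothesis shows that each stage in $D$ is, on cliques, the preimage of the same stage in $A$.

Consider a block with free variables $\bar x$, and let $\mu$ be a match at $\bar c$ in $D$. By (C1), $\pi=g\circ f$ on the image of $\mu$, for some $g\in\mathcal F$. Then $\pi\mu=g\circ(f\mu)$ has the required form, and it satisfies the conjuncts by induction.

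Conversely, let $g\circ s$ be a match at $\pi\bar c$ with $g\in\mathcal F$. By (C2), $g$ has a lift $g'$ that maps the clique $s(\bar x)$ onto the entries of $\bar c$. Since $\pi$ is injective on these entries, $g's(\bar x)=\bar c$. By induction, $g's$ is a match in $D$.

(2) Call a subformula of $\Sigma$ *positive* if it occurs under an even number of negations, and *negative* otherwise. We show, for cliques $\bar c$, that $A\models\psi(\pi\bar c)$ implies $D\models\psi(\bar c)$ if $\psi$ is positive, and that the converse implication holds if $\psi$ is negative. We assume the corresponding implication for each free fixpoint variable. This is consistent, because all occurrences of such a variable have the polarity of its binder.

Atoms and connectives are immediate, and fixpoints follow by induction on stages. For a negative block, project a match from $D$ to $A$.

For a positive block, take a match in $A$ and contract the edges of the block's graph whose ends have equal values. This writes the match as $g\circ s$, where $g$ is a pattern of treewidth at most $h$. Lift $g$ as in (1). ∎
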